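\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\term}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\tight}{\mathit{tight}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
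\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\brho}{\boldsymbol{\rho}}

\title{A Counting Proof of Asymptotic Bounds\\ on Termination Time in VASS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector addition systems with states (VASS) are a standard abstraction of
programs with counters. Br\'azdil, Chatterjee, Ku\v{c}era, Novotn\'y, Velan and
Zuleger gave a polynomial-time algorithm that takes a strongly connected VASS
of dimension $d$ and either detects non-termination or finds an integer
$k\le d$ such that the termination time is $\Omega(n^k)$. If the VASS has a
positive quasi-ranking function, the time is $\Theta(n^k)$. We give a short,
self-contained proof of this theorem. Its main step constructs no long
computation. Using only paths of length $\bigO(n)$, we show that the remaining
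running time takes at least $n^k$ different values on configurations of size
$\bigO(n)$. This one count gives the lower bound, the inequality $k\le d$, and
the correctness of the answer ``non-terminating'', which the original proof
obtains by three separate arguments.
\end{abstract}

\section{Introduction}

A vector addition system with states (VASS) is a finite directed graph whose
edges add fixed integers to $d$ counters. An edge may be taken only if all
counters stay non-negative. In program analysis the counters stand for integer
variables or for numbers of processes, and their initial values stand for the
input.

Whether a VASS terminates from every initial configuration can be decided in
polynomial time by the method of Kosaraju and Sullivan~\cite{KS88}. A finer
question concerns the \emph{termination complexity} $\term(n)$, the largest
number of steps that can be made when all counters are initially at most $n$.
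Br\'azdil, Chatterjee, Ku\v{c}era, Novotn\'y, Velan and Zuleger~\cite{BCKNVZ18}
studied it by means of \emph{quasi-ranking functions} (QRFs). A QRF is a
non-negative linear combination of the counters, plus a weight for the current
state, that no transition increases. It is \emph{positive} if every counter
has a positive coefficient. Their main result is the following.

\begin{maintheorem}[\cite{BCKNVZ18}]
There is a polynomial-time algorithm that, given a strongly connected
$d$-dimensional VASS $\A$, decides whether $\A$ is terminating and whether
$\A$ has a positive QRF. If $\A$ is terminating, it computes
$k\in\{1,\dots,d\}$ with $\term(n)\in\Omega(n^k)$. If in addition $\A$ has a
positive QRF, then $\term(n)\in\Theta(n^k)$.
\end{maintheorem}

The algorithm deletes every transition on which some QRF decreases and recurses
into the remaining strongly connected components; $k$ is the number of levels.
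The upper bound is easy. The substance of the theorem lies in three other
claims, each with its own proof in~\cite{BCKNVZ18}. The lower bound is obtained
by building a computation of length $\Omega(n^k)$, in which computations from
the next level alternate with paths that restore the counters. Keeping the
counters non-negative along the way takes several lemmas about cones. The bound
$k\le d$ is obtained by comparing dimensions of cones. Finally, non-termination
in the case where the algorithm gets stuck is obtained by assembling a cycle
with non-negative effect.

\paragraph{Our contribution.}
We prove the Main Theorem, for the same algorithm, and derive all three claims
from one lemma. Suppose that $\A$ is terminating, and let $L(x)$ be the length
of a longest computation from the configuration $x$. Lemma~\ref{lem:count} says
that if the decomposition can be continued for $k$ levels, then for some
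constant $C$ and all $n\ge1$,
\begin{center}
\emph{$L$ takes at least $n^k$ positive values on configurations with counters
at most $Cn$.}
\end{center}

\emph{Lower bound.} The values are integers, so one of them is at least $n^k$.

\emph{Degree.} There are only $\bigO(n^d)$ such configurations, so $k\le d$.

\emph{Completeness.} A decomposition that is stuck can be continued for any
number of levels by repeating its last component. As $k\le d$, this cannot
happen in a terminating VASS.

The proof of the lemma uses only that $L$ decreases along computations and is
monotone in the counters. It follows a single branch of the decomposition.
Every configuration it considers is reached from the centre of a large box by
at most $k$ paths of length $\bigO(n)$, so non-negativity of the counters is
immediate.

The arguments for the upper bound and for the linear programs are essentially
those of~\cite{BCKNVZ18}, and we give them in full. Section~\ref{sec:linear}
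also proves the companion result of~\cite{BCKNVZ18} on linear complexity. The
proof of the Main Theorem, in Section~\ref{sec:poly}, does not depend on it.

\paragraph{Illustration of the argument.}
Consider the VASS with states $p,q$ and transitions
\[
 a=(p,(-1,1),p),\quad s=(p,(-1,0),q),\quad b=(q,(1,-1),q),\quad t=(q,(0,0),p).
\]
Start in $p$ with counters $(2n,2n)$ and perform $n$ rounds of the cycle $st$.
During each round $L$ descends through an interval, and these $n$ intervals do
not overlap. Now look at any one round. The path $a^n s\,b^n t$ joins the same
two configurations, so along it $L$ descends through the same interval. The $n$
configurations in which it takes $a$ therefore give $n$ different values in
that interval. We have found $n^2$ values of $L$ without leaving the box
$[0,3n]^2$, and so $\term(3n)\ge n^2$. In general, every further level of the
decomposition yields $n$ subintervals of each interval found so far.

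\paragraph{Related work.}
\emph{Results on VASS.}
The decomposition goes back to~\cite{KS88}. The paper~\cite{BCKNVZ18} was
preceded by the preprints~\cite{BCKNV17,Zul17}. The second of these contains
the duality between QRFs and the constraints of~\cite{KS88}, as well as the
dimension argument. Leroux~\cite{Ler18} showed that polynomial complexity is
decidable in polynomial time. Zuleger~\cite{Zul20} determined the exact degree
for all strongly connected VASS of polynomial complexity, including those
without a positive QRF; we do not reprove that stronger result. For later
developments see~\cite{AK21} on VASS that are not strongly connected,
\cite{Ajd25,Ajd26} on probabilistic VASS, and the survey~\cite{Kuc21}.

\smallskip\noindent\emph{Lower-bound techniques.}
Our Lemma~\ref{lem:detour} combines two known ideas. One is the duality just
mentioned. The other is to insert $n$ copies of a family of cycles with
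non-negative total effect into a fixed cycle through all states, as is done
in~\cite{BCKNV17,BCKNVZ18} for the quadratic lower bound. For higher degrees,
the closest argument is that of~\cite[Section~6]{Zul20}, which builds long
computations by nesting repetitions of cycles attached to the nodes of the
decomposition tree. Taking all of our detours at once would produce a nested
path of a similar kind. To use such a path one has to control the effects of
all its prefixes. Moreover, its counters may grow faster than linearly, so
counting its configurations does not give $k\le d$. Monotonicity of $L$ lets us
examine each detour separately, which removes the first task and keeps
everything inside a box of linear size. The two properties of $L$ are folklore.
We are not aware of an earlier use of them to count its values in this way.

\section{Preliminaries}

We write $\N=\{0,1,2,\dots\}$. Vectors are compared componentwise, and
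$\vec{n}$ is a vector with all entries equal to $n$. Constants hidden in
$\bigO$, $\Omega$ and $\Theta$ may depend on the VASS.

From linear programming we use strong duality, solvability in polynomial time,
and Farkas' lemma in the following form (see~\cite{Sch86}).

\smallskip\noindent\textbf{Farkas' lemma.}
\emph{If a rational system $G\bx\ge\bg$, $H\bx=\vec0$ has no rational solution,
then there are rational vectors $\by\ge\vec0$ and $\bz$ with
$\by^\top G=\bz^\top H$ and $\by^\top\bg>0$.}

\subsection{Syntax and semantics of VASS}

\begin{definition}
A \emph{VASS} of dimension $d\ge1$ is a pair $\A=(Q,T)$ of a finite non-empty
set $Q$ of \emph{states} and a finite set $T\subseteq Q\times\Z^d\times Q$ of
\emph{transitions}, with at least one transition leaving each state. Integers
are encoded in binary.
\end{definition}

The \emph{update matrix} $U$ and the \emph{incidence matrix} $F$ have one
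column for each transition $(p,\bu,q)$. This column is $\bu$ in $U$ and
$\mathbf{e}_p-\mathbf{e}_q$ in $F$, where $\mathbf{e}_p\in\Z^Q$ is the unit
vector of $p$. A \emph{circulation} is a vector $\bmu\in\N^T$ with
$F\bmu=\vec0$.

\paragraph{Paths and cycles.}
A \emph{path} $\pi$ is a non-empty finite sequence of transitions, each
starting where the previous one ends. Its length is $|\pi|$, the vector
$\#\pi\in\N^T$ counts the occurrences of each transition, and its \emph{effect}
is $\eff(\pi)=U\,\#\pi$. A \emph{cycle} is a path that ends in its first state,
called its \emph{base}. Cycles need not be simple. If $\gamma$ is a cycle, then
$\#\gamma$ is a circulation, and $\gamma^n$ denotes $\gamma$ repeated $n$
times. By an \emph{SCC} we mean a strongly connected component with at least
one transition, regarded as a VASS.

A \emph{tour} of a VASS is a cycle that uses all its transitions, and hence
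visits all its states. Every strongly connected VASS has a tour. We use Euler's
theorem on connected balanced directed multigraphs in the following form.

\smallskip\noindent\textbf{Euler's theorem.}
\emph{If $\gamma$ is a tour and $\bmu$ is a circulation, then there is a tour
$\pi$ with the same base as $\gamma$ and $\#\pi=\#\gamma+\bmu$.}

\paragraph{Configurations and computations.}
A \emph{configuration} $p\bv$ consists of a state $p$ and a vector
$\bv\in\N^d$. It is \emph{$n$-bounded} if $\bv\le\vec n$. A transition
$(p,\bu,q)$ leads from $p\bv$ to $q(\bv+\bu)$, provided that
$\bv+\bu\ge\vec0$. A \emph{computation} is a finite or infinite sequence of
consecutive such steps. If its transitions form the path $\pi$, we call it an
\emph{execution} of $\pi$.

\subsection{Termination complexity of VASS}

\begin{definition}
For a configuration $x$, let $L(x)\in\N\cup\{\infty\}$ be the supremum of the
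lengths of computations starting in $x$. The \emph{termination complexity}
$\term(n)$ is the maximum of $L$ over the $n$-bounded configurations. The VASS
is \emph{terminating} if $L$ is finite everywhere.
\end{definition}

The function $\term$ is non-decreasing. By K\H{o}nig's lemma, a VASS is
terminating if and only if it has no infinite computation. In a terminating
VASS:
\begin{enumerate}
\item[(L1)] $L$ strictly decreases with every step of a computation;
\item[(L2)] if $\bv\le\bv'$, then $L(p\bv)\le L(p\bv')$.
\end{enumerate}
For (L1), put the step in front of a longest computation from its target. For
(L2), note that a path executable from $p\bv$ is executable from $p\bv'$. For
the same reason $\term(n)=\max_p L(p\vec n)$ in every VASS, so our definition
agrees with that of~\cite{BCKNVZ18}.

\subsection{Quasi-ranking functions}

Let $f(p\bv)=\bc^\top\bv+\bw(p)$, where $\bc\in\Q^d$, $\bc\ge\vec0$ and
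$\bw\in\Q^Q$. Such a function is bounded from below, and is $\bigO(n)$ on
$n$-bounded configurations. A step along $t=(p,\bu,q)$ lowers $f$ by
\[
  \Delta_f(t)=\bw(p)-\bw(q)-\bc^\top\bu,
  \qquad\text{that is,}\qquad \Delta_f^\top=\bw^\top F-\bc^\top U .
\]
We say that $f$ \emph{ranks} $t$ if $\Delta_f(t)\ge1$. The function $f$ is a
\emph{quasi-ranking function} (QRF) if $\Delta_f(t)=0$ for every $t$ that it
does not rank, and a \emph{ranking function} if it ranks all transitions. It is
\emph{positive} if all entries of $\bc$ are positive. Whenever
$\Delta_f\ge\vec0$, a large multiple of $f$ is a QRF.

A transition of a VASS $\B$ is \emph{neutral in $\B$} if no QRF of $\B$ ranks
it. The zero function is a QRF and sums of QRFs are QRFs. Hence $\B$ has a QRF
that ranks all its non-neutral transitions. We call such a QRF \emph{maximal}.

\section{Linear Termination Time}\label{sec:linear}

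Linear complexity is characterized in~\cite{BCKNVZ18} by the linear program
\[
  \max\ \vec1^{\,\top}\brho\quad\text{subject to}\quad
  \brho\ge\vec0,\quad U\brho\ge-\vec1,\quad F\brho=\vec0, \tag{$R$}
\]
which is feasible because of $\brho=\vec0$. The proof below follows the
original one, but needs no lemma on half-spaces.

\begin{theorem}\label{thm:linear}
Let $\A$ be a strongly connected VASS.
\begin{enumerate}
\item[(a)] If $(R)$ has a finite optimum $\lambda$, then
$\term(n)/n\to\lambda$ and $\A$ has a ranking function.
\item[(b)] If $(R)$ is unbounded, then $\term(n)\in\Omega(n^2)$, where the
value $\infty$ is allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M\in\N$, $M\ge1$, bound the absolute values of the entries of $U$. If a
cycle $\pi$ satisfies $\eff(\pi)\ge-e\cdot\vec1$ with $e\in\N$, then $\pi^s$ is
executable when all counters equal $se+M|\pi|$. Thus
\begin{equation}\label{eq:iterate}
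  \term(se+M|\pi|)\ge s|\pi| .
\end{equation}
Fix a tour $\gamma$ and put $a=M|\gamma|$. Given a circulation $\bmu$ and
$r\ge1$, Euler's theorem provides a tour $\pi_r$ with
$\#\pi_r=\#\gamma+r\bmu$.

(a) The dual of $(R)$ minimizes $\vec1^{\,\top}\bc$ subject to $\bc\ge\vec0$
and $\bw^\top F-\bc^\top U\ge\vec1^{\,\top}$. An optimal dual solution is a
ranking function with $\vec1^{\,\top}\bc=\lambda$, so
$\term(n)\le\lambda n+\bigO(1)$. Conversely, take an optimal rational $\brho$
and an integer $m\ge1$ such that $\bmu=m\brho$ is integral. Then
$|\pi_r|\ge rm\lambda$ and $\eff(\pi_r)\ge-(a+rm)\cdot\vec1$. For fixed $r$,
letting $s\to\infty$ in~\eqref{eq:iterate} gives
$\liminf_n\term(n)/n\ge rm\lambda/(a+rm)$. Now let $r\to\infty$.

(b) A rational direction in which $(R)$ is unbounded scales to a circulation
$\bmu\ne\vec0$ with $U\bmu\ge\vec0$. Then $r\le|\pi_r|\in\bigO(r)$ and
$\eff(\pi_r)\ge-a\cdot\vec1$. Taking $s=r$ in~\eqref{eq:iterate} gives
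$\term(Cr)\ge r^2$ for an integer constant $C$ and all $r\ge1$.
\end{proof}

\begin{corollary}\label{cor:linear}
For an arbitrary VASS, either $\term(n)\in\bigO(n)$ or
$\term(n)\in\Omega(n^2)$ (the value $\infty$ being allowed), and one can decide
in polynomial time which case holds.
\end{corollary}

\begin{proof}
Solve $(R)$ for every SCC. If one of the programs is unbounded, apply
Theorem~\ref{thm:linear}(b) to that SCC. Otherwise, note that a transition
outside the SCCs lies on no cycle, so a computation uses it at most once. A
computation thus consists of a bounded number of single steps and of segments
inside SCCs. A segment starting in an $m$-bounded configuration has length
$\bigO(m)$, and so it ends in an $\bigO(m)$-bounded configuration. The total
length is therefore $\bigO(n)$.
\end{proof}

\section{Polynomial Termination Time}\label{sec:poly}

Except in the last part of this section, $\A=(Q,T)$ is a strongly connected
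VASS of dimension $d$. In the terminology of~\cite{BCKNVZ18}, it has
\emph{type~(A)} if it is non-terminating, \emph{type~(B)} if it is terminating
and has a positive QRF, and \emph{type~(C)} otherwise.

\paragraph{Algorithm.}
The \emph{children} of a strongly connected VASS $\B$ are the SCCs of the graph
formed by the transitions that are neutral in $\B$. Different children share no
state. Algorithm~\ref{alg:main} is the algorithm of~\cite{BCKNVZ18} written in
these terms.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwFunction{Dec}{Decompose}
\SetKwProg{Proc}{procedure}{}{}
\Input{a strongly connected VASS $\A$}
$\tight\leftarrow$ whether $\A$ has a positive QRF\;
$k\leftarrow$ \Dec{$\A$}\;
\lIf{$k=\infty$}{\Return ``non-terminating''}
\Return $(k,\tight)$\;
\BlankLine
\Proc{\Dec{$\B$}}{
  \lIf{all transitions of $\B$ are neutral in $\B$}{\Return $\infty$}
  \lIf{$\B$ has no child}{\Return $1$}
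  \Return $1+{}$ the maximum of \Dec{$\B'$} over the children $\B'$ of $\B$\;
}
\caption{The decomposition of \cite{BCKNVZ18}.}\label{alg:main}
\end{algorithm}

Its properties are given by three theorems.

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:main} solves at most $|T|+1$ linear programs and takes
polynomial time.
\end{theorem}

\begin{theorem}\label{thm:upper}
If Algorithm~\ref{alg:main} returns a pair $(k,\tight)$, then $\A$ is
terminating. If also $\tight$ is true, then $\term(n)\in\bigO(n^k)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
If $\A$ is terminating, then Algorithm~\ref{alg:main} returns a pair
$(k,\tight)$ with $1\le k\le d$, and $\term(n)\in\Omega(n^k)$.
\end{theorem}

By the last two theorems, the answer is ``non-terminating'' exactly when $\A$
has type~(A), and otherwise $\tight$ tells type~(B) from type~(C). So the three
theorems together give the Main Theorem.

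\paragraph{Proof of Theorem~\ref{thm:time}.}
A positive QRF exists if and only if the linear system $\bc\ge\vec1$,
$\Delta_f\ge\vec0$ in the unknowns $\bc,\bw$ is feasible. To find the neutral
transitions of $\B$, solve the following program for $\B$, in the unknowns
$\bb,\bc,\bw$:
\[
  \max\ \vec1^{\,\top}\bb\quad\text{subject to}\quad
  \bc\ge\vec0,\quad \vec0\le\bb\le\vec1,\quad \bb\le\Delta_f .
\]
Every feasible $f$ is a QRF up to scaling, so $\bb$ vanishes on the neutral
transitions. A maximal QRF allows $\bb$ to be $1$ on all the others. Hence the
neutral transitions are exactly the zeros of an optimal $\bb$.

Every call of \texttt{Decompose} has a transition that it passes to none of its
subcalls, and different subcalls receive disjoint sets of transitions. So there
are at most $|T|$ calls. Each solves one linear program and computes one
decomposition into SCCs.\qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
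We show by induction on $k$ that if \texttt{Decompose}$(\B)=k<\infty$, then
$\B$ has no infinite computation, and every computation of $\B$ that visits
only $m$-bounded configurations has length $\bigO(m^k)$.

Take a computation of $\B$ that starts in an $m$-bounded configuration. A
maximal QRF never increases along it and drops by at least $1$ at every
non-neutral step, so there are $\bigO(m)$ such steps. A neutral transition that
belongs to no child lies on no cycle of neutral transitions, so it occurs at
most once in each stretch of neutral steps. The computation therefore consists
of $\bigO(m)$ single steps and $\bigO(m)$ segments, each inside one child. If
$k=1$, there are no children and we are done. Otherwise the induction
hypothesis shows that each segment is finite, and has length $\bigO(m^{k-1})$
if it visits only $m$-bounded configurations. This proves both claims. In
particular, $\A$ is terminating.

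Now let $g(p\bv)=\bc^\top\bv+\bw(p)$ be a positive QRF of $\A$. If $p\bv$ is
reachable from an $n$-bounded configuration $x$, then
$\bc^\top\bv\le g(x)-\bw(p)\in\bigO(n)$. As all entries of $\bc$ are positive,
$p\bv$ is $\bigO(n)$-bounded. Hence $\term(n)\in\bigO(n^k)$.\qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
A \emph{chain of length $k$} is a sequence $\B_1,\dots,\B_k$ in which $\B_1=\A$
and every later member is a child of the one before it. If all transitions of
$\B$ are neutral in $\B$, then $\B$ is its own child, so a chain that reaches
$\B$ can be prolonged indefinitely. Consequently,
\begin{equation}\label{eq:chains}
  \texttt{Decompose}(\A)\ \text{ is the supremum of the lengths of chains,}
\end{equation}
whether this supremum is finite or not.

The first lemma says that a tour can make a detour through $n$ copies of a
neutral cycle at no cost to the final counter values.

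\begin{lemma}\label{lem:detour}
Let $\gamma$ be a tour of a strongly connected VASS $\B$, and let $\delta$ be a
cycle whose transitions are neutral in $\B$. For every $n\ge1$ there is a cycle
$\pi$ of $\B$, of length $\bigO(n)$, that has the same base as $\gamma$,
contains $\delta^n$ as a contiguous subpath, and satisfies
$\eff(\pi)\ge\eff(\gamma)$.
\end{lemma}

\begin{proof}
With the matrices $U$ and $F$ of $\B$, consider the system
\[
  U\bmu\ge\vec0,\qquad \bmu\ge\#\delta,\qquad F\bmu=\vec0 .
\]
If it had no rational solution, Farkas' lemma would give $\bc\ge\vec0$,
$\bs\ge\vec0$ and $\bw$ with $\bc^\top U+\bs^\top=\bw^\top F$ and
$\bs^\top\#\delta>0$. The function $f(p\bv)=\bc^\top\bv+\bw(p)$ would have
$\Delta_f=\bs$, so a multiple of $f$ would be a QRF ranking a transition of
$\delta$. This is impossible. Hence there is a solution $\bmu$, and after
multiplying by a positive integer we may take it to be integral.

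The vector $\bmu-\#\delta$ is a circulation. By Euler's theorem, some tour with
the same base as $\gamma$ has transition counts $\#\gamma+n(\bmu-\#\delta)$.
Insert $\delta^n$ at a place where this tour visits the base of $\delta$. The
resulting cycle $\pi$ has $\#\pi=\#\gamma+n\bmu$. So its length is $\bigO(n)$,
and $\eff(\pi)=\eff(\gamma)+nU\bmu\ge\eff(\gamma)$.
\end{proof}

The second lemma is the count. In it, $L$ always refers to the whole VASS $\A$.

\begin{lemma}\label{lem:count}
Suppose that $\A$ is terminating and has a chain of length $k$. Then there is
an integer $C\ge1$ such that, for every $n\ge1$, the function $L$ takes at
least $n^k$ different positive values on $Cn$-bounded configurations.
\end{lemma}

\begin{proof}
Let $\B_1,\dots,\B_k$ be the chain, and fix a tour $\gamma_j$ of each $\B_j$.
Given $n$, put $\pi_1=\gamma_1^n$. For $2\le j\le k$, let $\pi_j$ be the cycle
given by Lemma~\ref{lem:detour} for $\B=\B_{j-1}$, $\gamma=\gamma_{j-1}$ and
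$\delta=\gamma_j$. These $k$ cycles have length $\bigO(n)$. So there is an
integer $K\ge1$, independent of $n$, such that no prefix of any $\pi_j$ changes
a counter by more than $Kn$.

Call a configuration \emph{$j$-central} if each of its counters differs from
$kKn$ by at most $jKn$. For $1\le j\le k$, the cycle $\pi_j$ can be executed
from every $(j-1)$-central configuration at its base, since the counters stay
at least $(k-j)Kn\ge0$. This execution visits only $j$-central configurations.

The \emph{interval} of an execution leading from $x$ to $y$ is the half-open
interval $(L(y),L(x)]$. It is non-empty by (L1). We prove the following for
$j=1,\dots,k$.
\begin{quote}
\emph{There are $n^j$ executions of $\gamma_j$ that start in $j$-central
configurations and have pairwise disjoint intervals.}
\end{quote}
For $j=1$, execute $\pi_1=\gamma_1^n$ from the $0$-central configuration at its
base and use (L1).

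For $j\ge2$, take any one of the $n^{j-1}$ executions of $\gamma_{j-1}$ already
found, say from $x$ to $y$. Execute $\pi_j$ from $x$ instead, and let $y'$ be
the configuration reached. It has the same state as $y$, and its counters are
at least those of $y$ because $\eff(\pi_j)\ge\eff(\gamma_{j-1})$. By (L1) and
(L2), along this execution $L$ decreases strictly from $L(x)$ to
$L(y')\ge L(y)$. It contains $n$ consecutive executions of $\gamma_j$, which
start in $j$-central configurations. Their intervals are therefore pairwise
disjoint subsets of $(L(y),L(x)]$. So each of the $n^{j-1}$ disjoint intervals
contains $n$ disjoint new ones, and the claim follows.

For $j=k$, the right endpoints of the intervals are $n^k$ different positive
values of $L$. They are taken at $k$-central configurations, which are
$2kKn$-bounded. Put $C=2kK$.
\end{proof}

To finish the proof of Theorem~\ref{thm:lower}, let $\A$ be terminating and
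consider any chain, of length $k$. The values found in Lemma~\ref{lem:count}
lie in $\{1,\dots,\term(Cn)\}$, and they are taken on a set of $|Q|(Cn+1)^d$
configurations. Thus, for all $n\ge1$,
\[
  n^k\le\term(Cn)\qquad\text{and}\qquad n^k\le|Q|\,(Cn+1)^d .
\]
The second inequality forces $k\le d$. As this holds for every chain,
\eqref{eq:chains} shows that $\texttt{Decompose}(\A)$ belongs to
$\{1,\dots,d\}$. The first inequality, for a longest chain, gives
$\term(n)\ge\lfloor n/C\rfloor^k$ with $k=\texttt{Decompose}(\A)$.\qed

\paragraph{Depth of the recursion.}
The proof of the Main Theorem is now complete. We add a comment on the depth of
the recursion, which is also bounded in~\cite{BCKNVZ18}. Let the first call
have depth $0$. On a terminating input the depth is $k-1<d$ by
Theorem~\ref{thm:lower}. On a non-terminating input it can equal $d$: take
$d=1$ and one state with two loops, labelled $-1$ and $0$. It never exceeds
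$d$, by the dimension argument of~\cite{Zul17,BCKNVZ18}. Indeed, let
$\B_1,\dots,\B_r$ be the arguments of nested calls that all recurse. Let
$\gamma_i$ be a tour of $\B_i$, and let $\bc_i$ be the coefficient vector of a
maximal QRF $f_i$ of $\B_i$. Summing $\Delta_{f_i}$ along $\gamma_j$ shows that
$\bc_i^\top\eff(\gamma_j)$ is negative for $j=i$ and zero for $j>i$. So the
vectors $\eff(\gamma_j)$ are linearly independent, and $r\le d$.

\paragraph{Non-strongly connected VASS.}
As in~\cite{BCKNVZ18}, the tight bound carries over from the components.

\begin{corollary}
Let $\A$ be a VASS all of whose SCCs have type~(B), and let $k$ be the largest
exponent that Algorithm~\ref{alg:main} returns for them. Then
$\term(n)\in\Theta(n^k)$.
\end{corollary}

\begin{proof}
Computations of an SCC are computations of $\A$, which gives the lower bound.
For the upper bound, recall that a transition outside the SCCs is used at most
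once. So a computation consists of a bounded number of single steps and of
segments inside SCCs. By the proof of Theorem~\ref{thm:upper}, a segment that
starts in an $m$-bounded configuration has length $\bigO(m^k)$ and visits only
$\bigO(m)$-bounded configurations. Hence, from an $n$-bounded initial
configuration, all segments start in $\bigO(n)$-bounded configurations, and the
total length is $\bigO(n^k)$.
\end{proof}

\section{Conclusions}

For strongly connected VASS, the lower bound, the bound on its degree and the
completeness of the decomposition all follow from counting the values of $L$ in
a box. Two questions remain. The first is whether boxes whose sides are
different powers of $n$ lead to an equally short proof of the exact degrees
that Zuleger~\cite{Zul20} found for polynomial VASS of type~(C). The second is
whether the count has a counterpart for probabilistic VASS, where the expected
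remaining time is still monotone in the counters but decreases only on average.

\end{document}
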